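# A Short Proof of the Error Bound for Uplift Modeling from Separate Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

*Uplift modeling from separate labels* estimates individual treatment effects when each record carries either a treatment or an outcome, but never both. Yamane, Yger, Atif, and Sugiyama introduced a min-max estimator for this problem and bounded its mean squared error. Their proof combines a generalization theorem for loss classes, Talagrand's contraction lemma, a complexity bound for products, and a union bound. In this paper, we replace this chain with one elementary exchange inequality and one application of McDiarmid's inequality. For linear-in-parameter models, a variance calculation suffices in place of the exchange. The assumptions and rates are unchanged. Three constants of the printed general bound have to be corrected, and we show by counterexamples that each correction is necessary.

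## 1 Introduction

Deciding whom to treat requires knowing how the effect of a treatment varies across individuals. The relevant records often cannot be linked. An advertiser may have one list of people who saw a campaign and another list of people who made a purchase, with no way to match them.

Yamane et al. [1] showed that such *separately labeled samples* suffice when they are collected under two different treatment policies. Their main guarantee [1, Theorem 2] bounds the mean squared error of every function in a model by its empirical min-max objective, plus complexity, confidence, and approximation terms. From it, they derive a rate for linear-in-parameter models [1, Corollary 1 and Theorem 3].

In this paper, we give a shorter route to these results. We first reduce the error to a single supremum over all the data. We then exchange the observations, one at a time, for random signs attached directly to the two models. The complete proof of the main theorem consists of Section 4.1 and Appendices A and B, and its only external ingredient is McDiarmid's inequality. Appendix C treats linear models without Rademacher complexities. Appendices D and E concern only the numerical constants printed in [1].

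## 2 Problem Setting

Let $x\in\mathcal X$ be a feature vector, $t\in\{-1,1\}$ a treatment, and $y$ a real outcome. Two populations $k=1,2$ share the distributions $p(x)$ and $p(y\mid x,t)$ but have different policies $p_k(t\mid x)$. The target is the *individual uplift*
$$u(x):=\mathbf E[y\mid x,t=1]-\mathbf E[y\mid x,t=-1].$$

Each population supplies $n/2$ pairs $(x,y)$ and $\tilde n/2$ pairs $(x,t)$, all independent. Negating the labels from population 2 and pooling gives $\{(x_i,z_i)\}_{i=1}^n$ and $\{(\tilde x_i,w_i)\}_{i=1}^{\tilde n}$, respectively. For models $F$ and $G$, the estimator of [1] minimizes $\sup_{g\in G}\widehat J(f,g)$ over $f\in F$, where
$$\widehat J(f,g):=\frac1n\sum_{i=1}^n\Big[-4z_ig(x_i)-\tfrac12g(x_i)^2\Big]+\frac1{\tilde n}\sum_{i=1}^{\tilde n}\Big[2w_if(\tilde x_i)g(\tilde x_i)-\tfrac12g(\tilde x_i)^2\Big].\tag{1}$$
Define
$$J(f,g):=\mathbf E\widehat J(f,g),\qquad \varepsilon_G(f):=\sup_{g\in L^2(p)}J(f,g)-\sup_{g\in G}J(f,g),$$
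$$\mu_z(x):=\tfrac12\big(\mathbf E_1[y\mid x]-\mathbf E_2[y\mid x]\big),\qquad \mu_w(x):=\tfrac12\big(\mathbf E_1[t\mid x]-\mathbf E_2[t\mid x]\big).$$

As in [1], we assume that $W:=\inf_x|\mu_w(x)|>0$ and that $|y|$, $|f|$ for $f\in F$, and $|g|$ for $g\in G$ have finite suprema $M_Z$, $M_F$, and $M_G$. The two brackets in Eq. (1) are then bounded in absolute value by
$$M_z:=4M_ZM_G+\tfrac12M_G^2,\qquad M_w:=2M_FM_G+\tfrac12M_G^2.$$
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(p)$. As usual, suprema are assumed measurable. The *Rademacher complexity* of a model $H$ is
$$\mathfrak R^N(H):=\mathbf E\sup_{h\in H}\frac1N\sum_{i=1}^N\sigma_ih(x_i),$$
with independent $x_i\sim p$ and independent uniform signs $\sigma_i$.

**Remark on related work:** Shinoda and Hoshino [2] apply the same estimator to local average treatment effects. Dikkala et al. [3] obtain fast rates for related min-max estimators by a localized analysis, which requires a symmetric, star-shaped class $G$. We know of no proof of the present bound other than the one in [1].

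## 3 The Existing Proof

Theorem 2 of [1] states that, with probability at least $1-\delta$,
$$W^2\|f-u\|^2\le\sup_{g\in G}\widehat J(f,g)+\varepsilon_G(f)+\mathcal E\qquad\text{for every }f\in F,\tag{2}$$
with $\mathcal E=\mathcal R_z^\circ+\mathcal R_w+\mathcal D$, where
$$\begin{aligned}
\mathcal R_z^\circ&:=2(M_F+4M_Z)\,\mathfrak R^n(G),\\
\mathcal R_w&:=2(2M_F+M_G)\,\mathfrak R^{\tilde n}(F)+2(M_F+M_G)\,\mathfrak R^{\tilde n}(G),\\
\mathcal D&:=\Big(\frac{M_z}{\sqrt{2n}}+\frac{M_w}{\sqrt{2\tilde n}}\Big)\sqrt{\log\frac2\delta}.
\end{aligned}$$

The argument forms a loss class for each sample. It applies to each class the Rademacher generalization theorem [4], which rests on ghost-sample symmetrization and McDiarmid's inequality, and joins the results by a union bound. It then bounds the complexities of the loss classes, one of which contains the products $fg$, by those of $F$ and $G$. This last step is attributed to Talagrand's lemma and other properties of Rademacher complexity, and is not written out.

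Three slips affect the constants. A summand bounded by $M$ can change by $2M$, rather than $M$. The factor $2$ in $2wfg$ is dropped. Finally, $\mathcal R_z^\circ$ has $M_F$ in place of $M_G$, although it arises from a loss that does not involve $f$. Accordingly, we set
$$\mathcal R_z:=2(M_G+4M_Z)\,\mathfrak R^n(G).$$

## 4 Proposed Proof

We keep the completion of the square and the concentration inequality used in [1], and replace the steps between them.

### 4.1 Direct Reduction to One Supremum

Since $t$ is binary, $\mathbf E[y\mid x,t]=m(x)+\tfrac12t\,u(x)$ for a function $m$ common to both populations. Averaging over each policy and subtracting gives $2\mu_z=\mu_wu$. With $r_f:=\mu_w(f-u)$, the expectation of Eq. (1) is therefore
$$J(f,g)=2\langle\mu_wf-2\mu_z,g\rangle-\|g\|^2=\|r_f\|^2-\|r_f-g\|^2.\tag{3}$$
Its supremum over $L^2(p)$ is $\|r_f\|^2$. Hence
$$W^2\|f-u\|^2\le\|r_f\|^2=\sup_{g\in G}J(f,g)+\varepsilon_G(f),\tag{4}$$
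and Eq. (2) holds whenever
$$\Delta:=\sup_{f\in F,\,g\in G}\big[J(f,g)-\widehat J(f,g)\big]\le\mathcal E.$$

*McDiarmid's inequality* [5] says the following. If a function $T$ of independent variables changes by at most $c_i$ when the $i$-th variable is replaced, then $T\le\mathbf ET+\sqrt{\frac12\sum_ic_i^2\log(1/\delta)}$ with probability at least $1-\delta$. In particular, if the changes are at most $2c/n$ for each $(x_i,z_i)$ and $2\tilde c/\tilde n$ for each $(\tilde x_i,w_i)$, then with that probability
$$T\le\mathbf ET+\Big(\frac c{\sqrt n}+\frac{\tilde c}{\sqrt{\tilde n}}\Big)\sqrt{2\log\frac1\delta}.\tag{5}$$
This applies to $T=\Delta$ with $c=M_z$ and $\tilde c=M_w$, and gives $\Delta\le\mathbf E\Delta+2\mathcal D$. Only $\mathbf E\Delta$ remains to be bounded.

### 4.2 Exchange of Samples for Signs

For independent uniform signs $\sigma,\sigma'$ and real numbers $s,s'$,
$$\mathbf E|\sigma s+\sigma's'|=\tfrac12|s+s'|+\tfrac12|s-s'|=\max\{|s|,|s'|\}.\tag{6}$$
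Two signs per observation, one for $f$ and one for $g$, thus reproduce the maximum norm exactly. This lets us pass in one step from a centered summand to an expression linear in $f$ and $g$, even when the summand is a square or a product.

**Lemma 1.** *Let $(x_i,v_i)$, $i=1,\dots,N$, be independent with $x_i\sim p$. For $\theta=(f,g)\in F\times G$, let $h_i(\theta)$ be a function of $(x_i,v_i)$, bounded uniformly in $\theta$. Suppose that $a,b\ge0$ and that, for all $\theta$ and $\theta'=(f',g')$,*
$$h_i(\theta)-h_i(\theta')\le\max\big\{a|f(x_i)-f'(x_i)|,\ b|g(x_i)-g'(x_i)|\big\}.$$
*Then*
$$\mathbf E\sup_\theta\frac1N\sum_{i=1}^N\big[\mathbf Eh_i(\theta)-h_i(\theta)\big]\le2a\,\mathfrak R^N(F)+2b\,\mathfrak R^N(G).$$

The proof is in Appendix A. It uses the two-point comparison from the contraction proof of Meir and Zhang [6], with an average over signs as in Maurer [7, Section 5]. We run that comparison on the centered observations themselves, so the separate symmetrization stage shrinks to one use of convexity. Eq. (6) takes the place of the Khintchine inequality needed in [7].

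The labels $v_i$ need not be identically distributed. This matters because the two halves of each pooled sample come from different populations.

## 5 Theoretical Analysis

The following is Theorem 2 of [1] with its constants corrected. It is proved in Appendix B.

**Theorem 1.** *Under the assumptions of Section 2, for any $\delta\in(0,1)$, with probability at least $1-\delta$ every $f\in F$ satisfies*
$$\mathbf E_{x\sim p}\big[(f(x)-u(x))^2\big]\le\frac1{W^2}\Big[\sup_{g\in G}\widehat J(f,g)+\mathcal R_z+2\mathcal R_w+2\mathcal D+\varepsilon_G(f)\Big].$$

No proof can lower either factor $2$ or restore $\mathcal R_z^\circ$, even at the price of enlarging the other terms. This is shown in Appendix D.

**Proposition 1.** *Let $K>0$ and $0<c<2$. For each of the following choices, there are an instance of Section 2 and a $\delta$ for which Eq. (2) fails with probability greater than $\delta$:*

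- *(a) $\mathcal E=c\,\mathcal D+K(\mathcal R_z^\circ+\mathcal R_z+\mathcal R_w)$;*
- *(b) $\mathcal E=c\,\mathcal R_w+K(\mathcal R_z^\circ+\mathcal R_z+\mathcal D)$;*
- *(c) $\mathcal E=K(\mathcal R_z^\circ+\mathcal R_w+\mathcal D)$.*

Next, consider the finite-dimensional linear-in-parameter models of [1]. Absorbing the radii of the parameter balls into the basis functions, we write
$$F=\{\alpha^\top\phi:\|\alpha\|_2\le1\},\qquad G=\{\beta^\top\psi:\|\beta\|_2\le1\},$$
so that $M_F=\sup_x\|\phi(x)\|_2$ and $M_G=\sup_x\|\psi(x)\|_2$. Let $\varepsilon_G^F:=\sup_{f\in F}\varepsilon_G(f)$ and $\varepsilon_F:=\inf_{f\in F}\|r_f\|^2$. We call $\hat f\in F$ a *$\tau$-minimizer* if
$$\sup_{g\in G}\widehat J(\hat f,g)\le\inf_{f\in F}\sup_{g\in G}\widehat J(f,g)+\tau.$$

**Theorem 2.** *For linear-in-parameter models, let*
$$\eta:=\Big(\frac{M_z}{\sqrt n}+\frac{M_w}{\sqrt{\tilde n}}\Big)\Big(1+\sqrt{2\log\frac1\delta}\Big).$$
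*With probability at least $1-\delta$, Eq. (2) holds with $\mathcal E=\eta$, and every $\tau$-minimizer satisfies*
$$\mathbf E_{x\sim p}\big[(\hat f(x)-u(x))^2\big]\le\frac{2\eta+\tau+\varepsilon_G^F+\varepsilon_F}{W^2}.$$

The proof, in Appendix C, needs neither Lemma 1 nor Theorem 1. The first assertion is the corrected form of [1, Corollary 1]. The second gives the rate in [1, Theorem 3], with $\varepsilon_G^F$ in place of $2\varepsilon_G^F$.

**Remark on the constants for linear models:** With $L:=\log(2/\delta)$, the bounds in [1] are expressed through
$$e_{n,\delta}:=\frac{C_z\sqrt L+D_z}{\sqrt{2n}}+\frac{C_w\sqrt L+D_w}{\sqrt{2\tilde n}},$$
where
$$C_z=4M_ZM_G+M_G^2,\quad D_z=M_z,\quad C_w=2M_F^2+2M_FM_G+M_G^2,\quad D_w=4M_FM_G+\tfrac12M_G^2.$$
Comparing terms gives $\eta\le2e_{n,\delta}$. Corollary 1 of [1] claims Eq. (2) with $\mathcal E=e_{n,\delta}$, but example (a) in Appendix D rules out every multiplier below $2$.

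The formal version of [1, Theorem 3] does hold as printed. For exact minimizers, it follows at once from Theorem 2. With the tolerance $\tau=e_{n,\delta}$ allowed in [1], Theorem 2 gives $5e_{n,\delta}$ where [1] has $4e_{n,\delta}$. Recovering the $4$ takes an additional argument, given in Appendix E.

**Proposition 2.** *For linear-in-parameter models, with probability at least $1-\delta$, every $e_{n,\delta}$-minimizer satisfies $W^2\|\hat f-u\|^2\le4e_{n,\delta}+2\varepsilon_G^F+\varepsilon_F$.*

## 6 Conclusion

We proved the error bound for uplift modeling from separate labels by completing a square, exchanging observations for signs, and applying McDiarmid's inequality once. The argument handles the product term and the pooled samples directly, and it attains the smallest valid multipliers of $\mathcal R_w$ and $\mathcal D$. We have not tried to optimize the coefficients inside those terms individually.

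## Appendix

### A Proof of Lemma 1

Take fresh independent uniform signs and set $\xi_i(\theta):=a\sigma_if(x_i)+b\sigma_i'g(x_i)$. In $\mathbf E\sup_\theta\sum_i[\mathbf Eh_i-h_i]$, we replace the summands by $2\xi_i$ one at a time and show that no replacement decreases the value.

At step $i$, condition on all variables with other indices, and drop the index $i$. Let $B(\theta)$ be the sum of the other $N-1$ current summands, and let $S(k):=\sup_\theta[B(\theta)+k(\theta)]$. Write $\mathbf E_\sigma$ for the average over the two signs. By the hypothesis and Eq. (6), for all $\theta,\theta'$,
$$\begin{aligned}
B(\theta)+2h(\theta)+B(\theta')-2h(\theta')&\le\mathbf E_\sigma\big[B(\theta)+B(\theta')+2|\xi(\theta)-\xi(\theta')|\big]\\
&\le\mathbf E_\sigma\big[S(2\xi)+S(-2\xi)\big]=2\,\mathbf E_\sigma S(2\xi).
\end{aligned}$$
The supremum of the left-hand side is $S(2h)+S(-2h)$. Since $S$ is a supremum of affine maps, Jensen's inequality gives
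$$\mathbf ES(\mathbf Eh-h)\le\tfrac12S(2\mathbf Eh)+\tfrac12\mathbf ES(-2h)\le\tfrac12\mathbf E\big[S(2h)+S(-2h)\big]\le\mathbf ES(2\xi).$$
After $N$ steps, the value is $2\,\mathbf E\sup_\theta\sum_i\xi_i(\theta)=2N\big[a\,\mathfrak R^N(F)+b\,\mathfrak R^N(G)\big]$. ∎

### B Proof of Theorem 1

Split Eq. (1) into three averages. They satisfy the hypothesis of Lemma 1 with the following values.

| Summand | $N$ | $a$ | $b$ |
|---|---|---|---|
| $-4zg-\frac12g^2$ | $n$ | $0$ | $4M_Z+M_G$ |
| $-\frac12g^2$ | $\tilde n$ | $0$ | $M_G$ |
| $2wfg$ | $\tilde n$ | $2(2M_F+M_G)$ | $2M_F+M_G$ |

The first two rows follow from $\frac12|g^2-g'^2|\le M_G|g-g'|$. The third follows from
$$2|fg-f'g'|\le M_G\cdot2|f-f'|+2M_F|g-g'|\le(M_G+2M_F)\max\{2|f-f'|,\,|g-g'|\}.$$
Adding the three bounds from Lemma 1 gives $\mathbf E\Delta\le\mathcal R_z+2\mathcal R_w$. By Section 4.1, Eq. (2) holds with $\mathcal E=\mathcal R_z+2\mathcal R_w+2\mathcal D$ with probability at least $1-\delta$. ∎

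### C Proof of Theorem 2

Let $A$ and $\widetilde C$ be the averages of $w\phi\psi^\top$ and $\psi\psi^\top$ over the treatment sample, each minus its expectation. Let $b$ and $C$ be the similarly centered averages of $z\psi$ and $\psi\psi^\top$ over the outcome sample. Then
$$(\widehat J-J)(\alpha^\top\phi,\beta^\top\psi)=2\alpha^\top A\beta-4b^\top\beta-\tfrac12\beta^\top(C+\widetilde C)\beta.\tag{7}$$
For matrices, let $\|\cdot\|_2$ denote the Frobenius norm. By Cauchy–Schwarz, on $F\times G$,
$$|\widehat J-J|\le T:=2\|A\|_2+4\|b\|_2+\tfrac12\|C\|_2+\tfrac12\|\widetilde C\|_2.$$

We now use the standard argument for vector averages (see, e.g., [8]). Variances add, so a centered average of $N$ independent vectors of norm at most $\rho$ has expected norm at most $\rho/\sqrt N$. Replacing one vector moves it by at most $2\rho/N$. Thus $\mathbf ET\le M_z/\sqrt n+M_w/\sqrt{\tilde n}$, and Eq. (5) gives $T\le\eta$ with probability at least $1-\delta$.

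On this event $\Delta\le\eta$, which is the first assertion. Moreover, for every $f\in F$,
$$W^2\|\hat f-u\|^2\le\sup_{g\in G}\widehat J(f,g)+\tau+\eta+\varepsilon_G^F\le\|r_f\|^2+2\eta+\tau+\varepsilon_G^F.$$
Taking the infimum over $f$ proves the second. ∎

### D Proof of Proposition 1

In all three examples, population 1 is always treated, population 2 is never treated, and $y$ is independent of $(x,t)$. Then $w_i=1$, $\mu_w=W=1$, and $u=0$. Eq. (4) is an equality, so Eq. (2) fails exactly when some $f\in F$ has
$$\operatorname{gap}(f):=\sup_{g\in G}J(f,g)-\sup_{g\in G}\widehat J(f,g)>\mathcal E.$$

**(a)** Choose $\gamma\in(0,\frac12]$ with $c':=c(1+\gamma/4)<2$. Let $y$ be a uniform sign, and let $F$ and $G$ consist of the constants in $[-1,1]$ and $[-\gamma,\gamma]$. These are linear-in-parameter models. With $\bar z:=\frac1n\sum_iz_i$,
$$J(1,g)=2g-g^2,\qquad \widehat J(1,g)=(2-4\bar z)g-g^2.$$
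When $|\bar z|\le\frac14$, both are maximized at $g=\gamma$, so $\operatorname{gap}(1)=4\gamma\bar z$.

Take $\tilde n=n^2$ and let $n\to\infty$. Both models have $\mathfrak R^N\le N^{-1/2}$. Hence, for some $K'$ independent of $\delta$,
$$\mathcal E\le\frac{4\gamma}{\sqrt n}\Big(K'+c'\sqrt{L/2}+o(1)\Big).$$
The same estimate holds for $\mathcal E=c\,e_{n,\delta}$. By the central limit theorem, the failure probability is asymptotically at least the standard normal tail at $K'+c'\sqrt{L/2}$. As $L\to\infty$, this tail is $\exp(-(c'^2/4+o(1))L)$, which eventually exceeds $2\exp(-L)=\delta$.

**(b)** Let $y=0$ and $\tilde n=n$, and let $x$ be uniform on $n^2$ points. Let $F$ contain all $\{-1,1\}$-valued functions, and let $G$ contain only the constant $\gamma>0$. Then $\mathfrak R^n(G)=0$ and $\mathfrak R^n(F)\le1$, so $\mathcal E\le2c(2+\gamma)+o(1)$ for fixed $\delta$.

The function equal to $-1$ on the points $\tilde x_i$ and to $1$ elsewhere has gap at least $4\gamma(1-1/n)$. Choose $\gamma$ with $4\gamma>2c(2+\gamma)$. Then Eq. (2) fails with probability one for large $n$.

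**(c)** Fix $\delta$ and choose $a\in(0,\frac12)$ with $4K\sqrt{2a}<\frac12$. Let $y=0$ and $m=\lceil\exp(2an)\rceil$. Let $x=(s_j,v_j)_{j\le m}$ have independent coordinates, where $s_j$ is a uniform sign and $v_j$ is Bernoulli with mean $a$. The models consist of $f_j=as_j$ and $g_j=s_j\sqrt{1+v_j}$ for $j\le m$.

Put $\kappa:=\mathbf E\sqrt{1+v_1}\ge1$, and let $\bar v_k$ be the mean of $v_k$ over the outcome sample. For fixed $n$, as $\tilde n\to\infty$, the law of large numbers gives
$$J(f_j,g_k)=2a\kappa\,1[j=k]-1-a,\qquad \widehat J(f_j,g_k)\to J(f_j,g_k)-\tfrac12(\bar v_k-a).$$
If $\bar v_j\ge2a$, the limit of $\operatorname{gap}(f_j)$ is at least $\min\{a/2,\,2a\kappa-a/2\}=a/2$.

The binomial tail satisfies $\Pr[\bar v_j\ge2a]=\exp(-(I+o(1))n)$, where $I=\mathrm{KL}(2a\,\|\,a)\le a/(1-a)<2a$. The $m$ events are independent, so one of them occurs with probability tending to one as $n\to\infty$.

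Massart's lemma [4] states that $m$ functions bounded by $M$ have $\mathfrak R^N\le M\sqrt{2\log(m)/N}$. Letting $\tilde n\to\infty$ and then $n\to\infty$, we get $\limsup\mathcal E\le4Ka\sqrt{2a}<a/2$. Thus the failure probability tends to one. ∎

### E Proof of Proposition 2

Write $e:=e_{n,\delta}$ and keep the notation of Appendix C. By compactness, we may choose $f^*\in F$ minimizing $\|r_f\|$, a function $g=\beta^\top\psi\in G$ nearest to $\hat r:=r_{\hat f}$, and a function $g'=\beta'^\top\psi\in G$ maximizing $\widehat J(f^*,\cdot)$. Put
$$r^*:=r_{f^*},\qquad \varepsilon:=\|\hat r-g\|^2\le\varepsilon_G^F,\qquad \rho:=\|r^*-g'\|^2.$$
It suffices to show $\|\hat r\|^2\le4e+2\varepsilon+\varepsilon_F$. Since $\|\hat r\|^2\le2\varepsilon+2M_G^2$, we may assume $e<M_G^2/2$.

**Comparison with $f^*$.** We have $\widehat J(\hat f,g)\le\widehat J(f^*,g')+e$ and $\|\beta\beta^\top-\beta'\beta'^\top\|_2\le\sqrt2$. Eqs. (3) and (7) therefore give
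$$\|\hat r\|^2\le\varepsilon_F+e+\varepsilon-\rho+4b^\top(\beta-\beta')+4\|A\|_2+\frac{\|C\|_2+\|\widetilde C\|_2}{\sqrt2}.\tag{8}$$
The point $r^*$ has minimal norm in the convex set $\{r_f:f\in F\}$, so $\langle\hat r,r^*\rangle\ge\|r^*\|^2$. Hence
$$\|g-r^*\|^2\le M_G^2+2\sqrt\varepsilon\,\|r^*\|-\|r^*\|^2\le M_G^2+\varepsilon,\qquad \|g-g'\|^2\le2(M_G^2+\varepsilon+\rho).\tag{9}$$

**The term in $b$.** Let $M:=M_ZM_G$ and $s:=4M\sqrt{L/(2n)}\le e$. We claim that, with probability at least $1-\delta/2$,
$$4b^\top(\beta-\beta')\le\frac{8M}{\sqrt n}+3s+\varepsilon+\rho+\tfrac13\|C\|_2.\tag{10}$$
This is trivial if $M=0$. Otherwise, we use Gaussian smoothing as in Catoni and Giulini [9], together with Delyon's inequality $\exp(q-q^2/6)\le1+q+q^2/3$ for real $q$ [10]. The latter holds because the logarithm of the ratio of the right side to the left vanishes at $0$ and has derivative $q^3/(9+9q+3q^2)$.

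Set $\lambda:=s/(4M^2)$, $Y_i(\gamma):=\lambda z_i\gamma^\top\psi(x_i)$, and
$$Q(\gamma):=\sum_{i=1}^n\Big[Y_i-\mathbf EY_i-\tfrac16Y_i^2-\tfrac13\mathbf EY_i^2\Big].$$
Delyon's inequality and independence give $\mathbf E\exp Q(\gamma)\le1$ for each $\gamma$. Let $\omega\sim N(0,vI)$ with $v:=2/(\lambda M\sqrt n)$. By Markov's inequality, $\log\mathbf E_\omega\exp Q(\omega)\le L$ with probability at least $1-\delta/2$. On this event, shifting the Gaussian and applying Jensen's inequality shows, for all $\|\gamma\|_2\le2$, that
$$L\ge\mathbf E_\omega Q(\gamma+\omega)-\frac{\|\gamma\|_2^2}{2v}\ge Q(\gamma)-\frac{n\lambda^2M^2v}2-\frac2v=Q(\gamma)-2\lambda M\sqrt n.$$
Take $\gamma=\beta-\beta'$ and multiply by $4/(\lambda n)$. Using $4L/(\lambda n)=2s$ and $\gamma^\top C\gamma\le4\|C\|_2$, we obtain
$$4b^\top(\beta-\beta')\le\frac{8M}{\sqrt n}+2s+\frac s{M_G^2}\Big(\tfrac12\|g-g'\|^2+\tfrac23\|C\|_2\Big).$$
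Eq. (10) follows from Eq. (9) and $s/M_G^2\le\frac12$.

**The remaining terms.** Let $\kappa:=\frac1{\sqrt2}+\frac13$, $c:=\kappa M_G^2$, and $\tilde c:=4M_FM_G+M_G^2/\sqrt2$. As in Appendix C, with probability at least $1-\delta/2$,
$$T':=4\|A\|_2+\kappa\|C\|_2+\frac{\|\widetilde C\|_2}{\sqrt2}\le\Big(\frac c{\sqrt{2n}}+\frac{\tilde c}{\sqrt{2\tilde n}}\Big)\big(\sqrt2+2\sqrt L\big).$$
The coefficients satisfy
$$8\sqrt2M+\sqrt2c\le3D_z,\qquad12M+2c\le3C_z,\qquad\sqrt2\,\tilde c\le3D_w,\qquad2\tilde c\le3C_w,$$
where the last uses $2M_FM_G\le M_F^2+M_G^2$. Therefore $8M/\sqrt n+3s+T'\le3e$.

Neither of the two events depends on $\hat f$, and their intersection has probability at least $1-\delta$. There, Eqs. (8) and (10) give $\|\hat r\|^2\le4e+2\varepsilon+\varepsilon_F$. ∎
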